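# GLOBAL INTERIOR-POINT MAPS AND A SYMMETRIC V-SPACE FOR NONLINEAR SEMIDEFINITE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

In linear programming, the componentwise product of the primal and dual variables identifies the strictly feasible set with the positive orthant. The semidefinite analogues studied by Monteiro and Pang (1998) and Monteiro and Zanjácomo (2000) parametrize only part of the interior. That of Chua (2006) parametrizes all of it, but is neither differentiable nor primal-dual symmetric. We construct an explicit map $\Phi(X,Y)$ with none of these defects. It is real-analytic on positive definite pairs, symmetric in $X$ and $Y$, and has the eigenvalues of $XY$. For every strictly feasible monotone complementarity problem satisfying the usual conditions on the free variables, it maps the entire strictly feasible set homeomorphically onto the positive definite cone. For affine problems, its Newton system is nonsingular at every interior point. We also give a semialgebraic map that keeps the homeomorphism property, the symmetry and the eigenvalues, and a rational map that keeps the homeomorphism property and the nonsingular Newton system.

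## 1. Introduction

Write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, and $\mathcal S^n_+$ and $\mathcal S^n_{++}$ for the positive semidefinite and positive definite ones. Put $\mathcal P=\mathcal S^n_+\times\mathcal S^n_+$ and $\mathcal P^\circ=\mathcal S^n_{++}\times\mathcal S^n_{++}$. A continuous map $F:\mathcal P\times\mathbb R^m\to\mathcal S^n\times\mathbb R^m$ defines the complementarity problem

$$F(X,Y,z)=0,\qquad XY=0,\qquad (X,Y,z)\in\mathcal P\times\mathbb R^m. \tag{1}$$

Replacing $XY$ by a symmetric matrix $\Phi(X,Y)$ gives the interior-point map

$$H(X,Y,z)=\big(\Phi(X,Y),\,F(X,Y,z)\big). \tag{2}$$

A solution of $H=(A,0)$ with $A\succ0$ is a *weighted center*. The centers with weights $\nu A$, $\nu>0$, form a *weighted path*.

Over the nonnegative orthant one takes the componentwise product for $\Phi$. For monotone problems the weights are then global coordinates on the interior (Kojima et al. 1991, Monteiro and Pang 1996). These coordinates, or their square roots, are called the V-space, and they are the basis of target-following methods (Jansen et al. 1996). A faithful matrix analogue should equal $XY$ on commuting pairs and have the following properties, where $\mathcal F_{++}=F(\mathcal P^\circ\times\mathbb R^m)$:

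(P1) for monotone $F$, the map $H$ is a homeomorphism from all of $\mathcal P^\circ\times\mathbb R^m$ onto $\mathcal S^n_{++}\times\mathcal F_{++}$;

(P2) $\Phi$ is *symmetric*, that is, $\Phi(X,Y)=\Phi(Y,X)$;

(P3) $\Phi$ is *isospectral*, that is, $\Phi(X,Y)$ has the eigenvalues of $XY$;

(P4) $\Phi$ is analytic on $\mathcal P^\circ$, and for affine monotone $F$ the derivative of $H$ is nonsingular at every interior point.

Here "monotone" refers to Assumption 1 below.

Monteiro and Pang (1998) show that $(XY+YX)/2$ gives a unique center for every positive definite weight. These centers miss all pairs for which $XY+YX$ is indefinite. Sturm and Zhang (1996) prescribe only the eigenvalues of $XY$, and their centers are not unique. Monteiro and Zanjácomo (2000) axiomatize the homeomorphism argument and apply it to five further maps, including one built from the scaling of Nesterov and Todd (1997). For each of the five, the weights are confined to a narrow cone around the identity. Brinkhuis et al. (2005) define centers through the matrix logarithm.

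The closest earlier result is due to Chua (2006), who obtains unique centers that fill the interior of a linear semidefinite program. Chua (2011) extends the construction to other cones. In effect, his map keeps the diagonal of an ordered Schur form of $YX$. It has (P3). It fails (P2), because left and right eigenvectors differ. It also fails (P4): at a central pair $(X,\mu X^{-1})$ with nonscalar $X$, its increment is positively homogeneous but not odd in $YX-\mu I$. Recent work uses either the weights of Monteiro and Pang (Mohammad-Nezhad et al. 2026) or one scalar weight per cone (E.-Nagy et al. 2026). We know of no earlier map that combines (P1) with either (P2) or (P4).

We show that all four properties can hold together, for every $n$. The map is a rotation of the Nesterov–Todd map, which itself fails (P1). The rotation comes from a simple observation. The eigenvectors of $XY$ and $YX$ occur in pairs $(u,w)$ with $Xw=\lambda u$ and $Yu=\lambda w$. Chua's map orthogonalizes the vectors $w$ in order of decreasing $\lambda$. We orthogonalize the sums $u+w$ instead. This is symmetric in $X$ and $Y$, and we prove that it gives the inequality needed for uniqueness. The inequality has enough slack to let us replace the orthogonalization by an analytic operation.

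Our results are structural, and we claim no iteration bounds. The analytic map contains a large exponent and is not intended for floating-point computation. The two companion maps need only standard matrix factorizations.

Section 2 defines the maps and states the results. Section 3 derives the homeomorphism theorem and its corollaries from a short list of conditions on $\Phi$. Section 4, which contains the main work, verifies these conditions.

We write $P\bullet Q=\operatorname{tr}(P^TQ)$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For $\Lambda\in\mathcal S^n$, the space $\mathcal E_\tau(\Lambda)$ is spanned by the eigenvectors of $\Lambda$ with eigenvalues greater than $\tau$. For $W,W'\succ0$ we put
$$\delta(W,W')^2=\operatorname{tr}(W^{-1}W'+W'^{-1}W-2I).$$

## 2. Assumptions, maps and main results

This section recalls two topological facts, introduces the assumptions and the three maps, and states the theorems.

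### 2.1. Topological preliminaries

A continuous map is *proper with respect to* a set $E$ if every compact subset of $E$ has a compact preimage. We use two classical results.

*Invariance of domain.* A continuous injection of an open subset of $\mathbb R^d$ into $\mathbb R^d$ is an open map.

*Global inversion* (Ambrosetti and Prodi 1993, Chapter 3). A proper local homeomorphism from a path-connected metric space to a simply connected one is a homeomorphism onto it.

### 2.2. The assumptions and three global maps

The hypothesis on $F$ is that of Monteiro and Zanjácomo (2000).

**Assumption 1.** The map $F:\mathcal P\times\mathbb R^m\to\mathcal S^n\times\mathbb R^m$ is continuous and satisfies the following conditions.

(a) If $F(X,Y,z)=F(X',Y',z')$, then $(X-X')\bullet(Y-Y')\ge0$.

(b) If $(X,Y)\in\mathcal P^\circ$ and $F(X,Y,z)=F(X,Y,z')$, then $z=z'$.

(c) If the sequences $(X_k,Y_k)$ and $F(X_k,Y_k,z_k)$ are bounded, then so is $z_k$.

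The hypothesis on $\Phi$ involves no neighborhood of the central path.

**Assumption 2.** The map $\Phi:\mathcal P\to\mathcal S^n_+$ is continuous and satisfies the following conditions.

(a) $\operatorname{tr}\Phi(X,Y)=X\bullet Y$.

(b) $\Phi(X,Y)\succ0$ if and only if $(X,Y)\in\mathcal P^\circ$.

(c) $\Phi(X,Y)=XY$ whenever $X$ and $Y$ commute.

(d) If two distinct pairs $(X_0,Y_0),(X_1,Y_1)\in\mathcal P^\circ$ have the same image, then $(X_1-X_0)\bullet(Y_1-Y_0)<0$.

**Definition 1.** The map $\Phi$ is *regular* if it is real-analytic on $\mathcal P^\circ$ and, at every point of $\mathcal P^\circ$, each nonzero $(\Delta X,\Delta Y)$ in the kernel of $\Phi'(X,Y)$ satisfies $\Delta X\bullet\Delta Y<0$.

By (a), $\Phi=0$ exactly when $XY=0$. For $\mu>0$, we have $\Phi=\mu I$ exactly when $XY=\mu I$, as one sees by comparing $(X,Y)$ with $(X,\mu X^{-1})$ in (c) and (d). A regular map satisfying Assumption 2 therefore meets all the requirements of Monteiro and Zanjácomo, with weight cone $\mathcal S^n_{++}$ and with its preimage equal to $\mathcal P^\circ$.

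For $(X,Y)\in\mathcal P^\circ$, let $W\succ0$ be the Nesterov–Todd scaling, defined by $WXW=Y$. Set

$$D=W^{-1/2},\qquad V=D^{-1}XD^{-1}=DYD,\qquad R=D+D^{-1}. \tag{3}$$

These matrices depend analytically on $(X,Y)$, and $XY=DV^2D^{-1}$. Exchanging $X$ and $Y$ inverts $D$ and leaves $V$ and $R$ unchanged.

The Nesterov–Todd map $V^2$ violates (d) already for $n=2$. To see this, take

$$V=\begin{pmatrix}6&0\\0&1\end{pmatrix},\qquad D=\begin{pmatrix}3&-2\\-2&3\end{pmatrix},\qquad U=\begin{pmatrix}0&1\\-1&3\end{pmatrix}.$$

Keep $V$ fixed and move $D$ in the symmetric direction $DU$. Then
$$\dot X\bullet\dot Y=-(UV+VU^T)\bullet(U^TV+VU)=14>0.$$
The first two examples below repair this by a rotation.

**Example 1.** Write $V=O\Sigma O^T$, with $O$ orthogonal and $\Sigma$ diagonal with nonincreasing entries. Factor $RO=QN$, with $Q$ orthogonal and $N$ upper triangular, and set
$$\Phi_1(X,Y)=Q\Sigma^2Q^T.$$
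The result does not depend on the choices made, since $\mathcal E_\tau(Q\Sigma Q^T)=R\,\mathcal E_\tau(V)$ for all $\tau$.

**Example 2.** Let
$$t=64\,\operatorname{tr}(R^2)\operatorname{tr}(R^{-2})\operatorname{tr}(V^2)\operatorname{tr}(V^{-2}),$$
and let $Q=(RV^{2t}R)^{-1/2}RV^t$ be the orthogonal polar factor of $RV^t$. Set

$$\Phi_2(X,Y)=QV^2Q^T=(RV^{2t}R)^{-1/2}\,(RV^{2t+2}R)\,(RV^{2t}R)^{-1/2}. \tag{4}$$

Using a high power to approximate an ordered orthogonalization is the familiar device of subspace iteration.

**Example 3.** Since $XY$ has positive eigenvalues, the Lyapunov equation

$$XYZ+ZYX=2I \tag{5}$$

has a unique solution $Z$, and $Z\succ0$. Set $\Phi_3(X,Y)=Z^{-1}$.

### 2.3. The main results and their consequences

**Theorem 1.** *For every $n$, the maps $\Phi_1,\Phi_2,\Phi_3$ extend continuously to $\mathcal P$ and satisfy Assumption 2. Each satisfies $\Phi(OXO^T,OYO^T)=O\Phi(X,Y)O^T$ for orthogonal $O$. Moreover:*

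(a) *$\Phi_1$ is symmetric, isospectral and semialgebraic;*

(b) *$\Phi_2$ is symmetric, isospectral and regular;*

(c) *$\Phi_3$ is regular and is a rational function on $\mathcal P^\circ$.*

**Theorem 2.** *Let $F$ satisfy Assumption 1 and let $\Phi$ satisfy Assumption 2. Then:*

(a) *$H$ is proper with respect to $\mathcal S^n_+\times\mathcal F_{++}$;*

(b) *$H$ maps $\mathcal P^\circ\times\mathbb R^m$ homeomorphically onto $\mathcal S^n_{++}\times\mathcal F_{++}$;*

(c) *$H(\mathcal P\times\mathbb R^m)\supseteq\mathcal S^n_+\times\mathcal F_{++}$.*

Let $\mathcal O=\{(X,Y,z)\in\mathcal P^\circ\times\mathbb R^m:F(X,Y,z)=0\}$ be the strictly feasible set.

**Corollary 1.** *Let $F$ satisfy Assumption 1, let $\mathcal O\ne\emptyset$, and let $\Phi$ be one of $\Phi_1,\Phi_2,\Phi_3$.*

(a) *$\Phi$ induces a homeomorphism from $\mathcal O$ onto $\mathcal S^n_{++}$. Hence the weighted paths $\nu\mapsto H^{-1}(\nu A,0)$, with $A\succ0$ and $\operatorname{tr}A=n$, partition $\mathcal O$. The path with $A=I$ is the central path.*

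(b) *Each path is bounded as $\nu\downarrow0$, and its accumulation points solve (1). If $F$ is semialgebraic, each path converges.*

(c) *For $\Phi_1$, the Nesterov–Todd scalings along the path with weight $A$ satisfy*
$$\delta\big(W(\nu),W(\nu')\big)^2\le\frac{2\operatorname{tr}A}{\lambda_{\min}(A)}\cdot\frac{(\sqrt\nu-\sqrt{\nu'})^2}{\sqrt{\nu\nu'}}.$$

The bound in (c) does not depend on $F$.

**Corollary 2.** *Let $F$ be affine and satisfy Assumption 1, and let $\Phi$ be $\Phi_2$ or $\Phi_3$. Then $H'$ is nonsingular at every point of $\mathcal P^\circ\times\mathbb R^m$, and the homeomorphism in Theorem 2(b) is an analytic diffeomorphism.*

Thus $\Phi_2$ has all of (P1)–(P4).

A linear semidefinite program corresponds to
$$F(X,Y,z)=\Big(Y+\sum_i z_iA_i-C,\ (A_i\bullet X-b_i)_{i=1}^m\Big).$$
This map satisfies Assumption 1 when the $A_i$ are linearly independent. If the program is primal and dual strictly feasible, then $\Phi_2$ provides global analytic coordinates on $\mathcal O$, and its Newton direction is defined everywhere in $\mathcal O$. Monteiro and Zanjácomo (2000, proof of Theorem 2) also establish Assumption 1 for a class of convex nonlinear semidefinite programs. Theorem 2 and Corollary 1 apply to that class as well.

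Symmetry has a price. The level sets of Chua's map are permuted by all scalings $g_P(X,Y)=(PXP^T,P^{-T}YP^{-1})$. For $n\ge2$, no symmetric map satisfying Assumption 2(c) has this property. Indeed, suppose that one did, and let $P\succ0$. Then
$$\Phi(g_P(X,Y))=\Phi(g_P(Y,X))=\Phi(g_{P^{-1}}(X,Y)).$$
So $\Phi$ would be invariant under $g_{P^2}$ for every $P\succ0$. This forces $\Phi(X,Y)=\Phi(I,X^{1/2}YX^{1/2})=X^{1/2}YX^{1/2}$, which is not symmetric in $X$ and $Y$.

The maps $\Phi_1$ and $\Phi_2$ satisfy $\Phi(sX,sY)=s^2\Phi(X,Y)$ for $s>0$, while $\Phi_3$ is homogeneous in each argument separately. We do not know whether separate homogeneity can be added to (P1)–(P4).

## 3. Proof of the homeomorphism theorem

We first show that regularity implies Assumption 2(d). This parallels Lemma 5 of Monteiro and Zanjácomo (2000). Our proof uses the change of variables of Minty (1962).

**Lemma 1.** *A continuous regular map $\Phi:\mathcal P\to\mathcal S^n_+$ satisfying Assumption 2(a) and (b) also satisfies Assumption 2(d).*

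**Proof.** Define $J:\mathcal P^\circ\to\mathcal S^n_{++}\times\mathcal S^n$ by $J(X,Y)=(\Phi(X,Y),X-Y)$. A vector in the kernel of $J'$ has $\Delta X=\Delta Y$, so it vanishes by regularity. Hence $J$ is a local diffeomorphism.

The identity $\|X+Y\|_F^2=\|X-Y\|_F^2+4\operatorname{tr}\Phi(X,Y)$ shows that preimages of compact sets are bounded. They are closed by continuity on $\mathcal P$ and Assumption 2(b). So $J$ is proper, and by global inversion it is a diffeomorphism.

Each level set of $\Phi$ in $\mathcal P^\circ$ is therefore a graph $X+Y=g(X-Y)$, with $g$ smooth on $\mathcal S^n$. For $\Delta\neq0$, regularity applied to the corresponding tangent vector gives
$$\|g'(\cdot)\Delta\|_F^2-\|\Delta\|_F^2=4\,\Delta X\bullet\Delta Y<0.$$
Integrating along a segment gives $\|g(Z_1)-g(Z_0)\|_F<\|Z_1-Z_0\|_F$ for $Z_0\ne Z_1$. This is (d). □

The next proof follows the scheme of Monteiro and Pang (1998) and Monteiro and Zanjácomo (2000). We include it because $\Phi$ is not assumed to be differentiable.

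**Proof of Theorem 2.** Assumptions 1(a), 2(d) and 1(b) show that $H$ is injective on $\mathcal P^\circ\times\mathbb R^m$. By invariance of domain, $H$ is open on this set, and hence so is $F$.

(a) Since the domain of $H$ is closed, it suffices to bound any sequence $(X_k,Y_k,z_k)$ whose images converge to some $(A,B)$ with $B\in\mathcal F_{++}$. Choose $\eta>0$ so that $B$ lies in the image under $F$ of
$$\mathcal N=\{(X,Y,z):\ \eta I\prec X\prec\eta^{-1}I,\ \ \eta I\prec Y\prec\eta^{-1}I\}.$$
That image is open. So for large $k$ there is $(X_k',Y_k',z_k')\in\mathcal N$ with the same $F$-value as $(X_k,Y_k,z_k)$. Assumptions 1(a) and 2(a) give
$$\eta\operatorname{tr}(X_k+Y_k)\le X_k\bullet Y_k'+X_k'\bullet Y_k\le\operatorname{tr}\Phi(X_k,Y_k)+n\eta^{-2}.$$
Thus $(X_k,Y_k)$ is bounded, and Assumption 1(c) bounds $z_k$.

(b) The set $H(\mathcal P^\circ\times\mathbb R^m)$ is a nonempty open subset of the connected set $\mathcal S^n_{++}\times\mathcal F_{++}$. It is relatively closed by (a) and Assumption 2(b), so it is the whole set.

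(c) Given $(A,B)\in\mathcal S^n_+\times\mathcal F_{++}$, solve $H=(A+I/k,B)$ by (b), and take an accumulation point by (a). □

**Proof of Corollary 1.** Part (a) and the first sentence of (b) follow from Theorems 1 and 2.

If $F$ is semialgebraic, each path is definable in the real exponential field, which is o-minimal (Wilkie 1996). A bounded definable curve has a limit (van den Dries 1998, Chapter 3). Graña Drummond and Peterzil (2002) use the same reasoning for the central path.

Part (c) follows from Assumption 1(a) and Proposition 1 below, applied with $\Lambda_0=(\nu A)^{1/2}$ and $\Lambda_1=(\nu'A)^{1/2}$. □

**Proof of Corollary 2.** Let $(\Delta X,\Delta Y,\Delta z)$ lie in the kernel of $H'$ at an interior point. Then $F$ is constant in this direction, so $\Delta X\bullet\Delta Y\ge0$. Regularity gives $\Delta X=\Delta Y=0$, and Assumption 1(b) gives $\Delta z=0$. The analytic inverse function theorem completes the proof. □

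## 4. Verification of Assumption 2 for the three maps

This section proves Theorem 1. We first reduce it to five technical statements, and then prove those.

**Verification for Examples 1 and 2.** On $\mathcal P^\circ$, both maps are orthogonally similar to $V^2$ and depend only on $V$ and $R$. They are therefore isospectral and symmetric, and orthogonal equivariance is clear. If $X$ and $Y$ commute, then so do $V$ and $R$, and both maps equal $V^2=XY$.

Lemma 2 extends the maps continuously to $\mathcal P$. The properties just listed pass to the limit; for commuting pairs, use $(X+\varepsilon I,Y+\varepsilon I)$. Isospectrality gives Assumption 2(a) and (b).

The map $\Phi_1$ is semialgebraic by its definition, and Proposition 1 gives (d) for it. The map $\Phi_2$ is regular by Proposition 2, so Lemma 1 gives (d) for it.

**Verification for Example 3.** Rationality follows from Cramer's rule, and equivariance from uniqueness in (5). For commuting pairs, $Z=(XY)^{-1}$. Multiplying (5) by $Z^{-1}$ and taking traces gives $\operatorname{tr}Z^{-1}=X\bullet Y$. Lemma 3 gives the continuous extension and Assumption 2(b). Regularity is Proposition 3, and (d) follows from Lemma 1.

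We now set up a normal form for the first two maps. Let $(X,Y)\in\mathcal P^\circ$ and $\Lambda=\Phi(X,Y)^{1/2}$. Put $G=DOQ^T$ in Example 1 and $G=DQ^T$ in Example 2. Then

$$X=G\Lambda G^T,\qquad Y=G^{-T}\Lambda G^{-1},\qquad GG^T=W^{-1}. \tag{6}$$

Define
$$T=G+G^{-T},\qquad L=(G^TG+I)^{-1}(G^TG-I).$$
The matrix $L$ is symmetric with $\|L\|<1$, and

$$2G=T(I+L),\qquad 2G^{-T}=T(I-L). \tag{7}$$

In Example 1 we have $T=QNQ^T$, so

$$T\,\mathcal E_\tau(\Lambda)=\mathcal E_\tau(\Lambda)\quad\text{for all }\tau. \tag{8}$$

In Example 2 we have $T=RQ^T$, so

$$T\Lambda^t=(RV^{2t}R)^{1/2}\in\mathcal S^n_{++},\qquad t=64\,\|T\|_F^2\,\|T^{-1}\|_F^2\operatorname{tr}(\Lambda^2)\operatorname{tr}(\Lambda^{-2}). \tag{9}$$

**Proposition 1.** *Let $(X_k,Y_k)\in\mathcal P^\circ$, $k=0,1$, have scalings $W_k$, and put $\Lambda_k=\Phi_1(X_k,Y_k)^{1/2}$. Suppose that in some orthonormal basis both $\Lambda_k$ are diagonal with nonincreasing entries. Then*

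$$(X_1-X_0)\bullet(Y_1-Y_0)\le\|\Lambda_1-\Lambda_0\|_F^2-\tfrac12\lambda_{\min}(\Lambda_0)\lambda_{\min}(\Lambda_1)\,\delta(W_0,W_1)^2. \tag{10}$$

*If $\Lambda_0=\Lambda_1$ and the left side is nonnegative, then the two pairs coincide.*

**Proof.** Work in that basis, and write $\Lambda_k=\operatorname{diag}(\lambda^k_1,\dots,\lambda^k_n)$. By (8), $T_k$ is block upper triangular, with blocks given by the equal entries of $\Lambda_k$.

Multiplying $G_k$ on the right by a block diagonal orthogonal matrix preserves (6) and multiplies $T_k$ by the same matrix. We may thus assume that $T_0$ and $T_1$ are upper triangular. Put
$$\Gamma=G_0^{-1}G_1,\qquad E=\Gamma+\Gamma^{-T},\qquad B=\Gamma-\Gamma^{-T}.$$
Since $T_1=G_0\Gamma+G_0^{-T}\Gamma^{-T}$, (7) gives

$$2T_0^{-1}T_1=E+L_0B. \tag{11}$$

The left side is upper triangular, so $E_{ji}=-(L_0B)_{ji}$ for $j>i$. As $\|L_0\|<1$, for each $i$ we get
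$$\sum_{j>i}E_{ji}^2\le\sum_jB_{ji}^2.$$
On the other hand,
$$\sum_j(E_{ji}^2-B_{ji}^2)=4(\Gamma^T\Gamma^{-T})_{ii}=4.$$
Together these give

$$\sum_{j\le i}E_{ji}^2\ge4\qquad(i=1,\dots,n). \tag{12}$$

Now use (6), then (12) and the ordering $\lambda^0_j\ge\lambda^0_i$ for $j\le i$:

$$
\begin{aligned}
X_1\bullet Y_0+X_0\bullet Y_1
&=\sum_{i,j}\lambda^0_j\lambda^1_i\big(\Gamma_{ji}^2+(\Gamma^{-T})_{ji}^2\big)\\
&=\tfrac12\sum_{i,j}\lambda^0_j\lambda^1_i\,(E_{ji}^2+B_{ji}^2)\\
&\ge2\sum_i\lambda^0_i\lambda^1_i+\tfrac12\lambda^0_n\lambda^1_n\|B\|_F^2 .
\end{aligned}
$$

Since $X_k\bullet Y_k=\|\Lambda_k\|_F^2$ and $\|B\|_F=\delta(W_0,W_1)$, this proves (10).

Under the last hypothesis, (10) forces $B=0$. Then $\Gamma$ is orthogonal, and it is upper triangular by (11). It is therefore diagonal with entries $\pm1$, and (6) shows that the pairs coincide. □

The next result is an infinitesimal form of this argument. In Example 2, the matrix $T^{-1}\dot T$ is only approximately triangular, and the exponent $t$ is chosen so that the error fits within the slack.

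**Proposition 2.** *The map $\Phi_2$ is regular.*

**Proof.** Analyticity is clear from (4). Let $\Phi_2'(X,Y)(\Delta X,\Delta Y)=0$, and let a dot denote differentiation in this direction. Then $\dot\Lambda=0$. By equivariance we may assume that, at the given point, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n$.

For any $n\times n$ matrix $M$, define the seminorm
$$|M|_*=\Big(\sum_{j>i}(\lambda_i-\lambda_j)^2M_{ji}^2\Big)^{1/2}.$$
It satisfies

$$|M|_*\le\|M\Lambda\|_F,\qquad |M|_*\le\frac{\lambda_1}{r}\,\|\Lambda^{-r}M\Lambda^r\|_F\quad(r>0). \tag{13}$$

The second bound holds because $(1-x)x^r\le1/r$ on $(0,1]$.

*Step 1: the quadratic form.* Put
$$U=G^{-1}\dot G,\qquad S=U+U^T,\qquad K=U-U^T,\qquad \sigma=\|S\|_F.$$
Differentiating (6) gives

$$
\begin{aligned}
2G^{-1}\Delta X\,G^{-T}&=(S\Lambda+\Lambda S)+(K\Lambda-\Lambda K),\\
2G^T\Delta Y\,G&=-(S\Lambda+\Lambda S)+(K\Lambda-\Lambda K).
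\end{aligned} \tag{14}
$$

We have $\|K\Lambda-\Lambda K\|_F^2=2|K|_*^2$ and $\|S\Lambda+\Lambda S\|_F^2\ge2\|S\Lambda\|_F^2+2\lambda_n^2\sigma^2$. Hence

$$2\,\Delta X\bullet\Delta Y\le|K|_*^2-\|S\Lambda\|_F^2-\lambda_n^2\sigma^2. \tag{15}$$

Let $\Gamma=T^{-1}\dot T$. Since $\dot T=GU-G^{-T}U^T$, (7) gives $2\Gamma=K+LS$. With the first bound in (13), this yields

$$\|\Gamma+\Gamma^T\|_F\le\sigma,\qquad |K|_*\le\|S\Lambda\|_F+2|\Gamma|_*. \tag{16}$$

It remains to show that $|\Gamma|_*$ is small. Write $\kappa=\|T\|_F\|T^{-1}\|_F\ge1$.

*Step 2: the variation of the exponent.* The derivatives of $\|T\|_F^2$ and $\|T^{-1}\|_F^2$ are
$$\operatorname{tr}\big(T^TT(\Gamma+\Gamma^T)\big)\quad\text{and}\quad-\operatorname{tr}\big(T^{-1}T^{-T}(\Gamma+\Gamma^T)\big).$$
By (9), (16) and $\dot\Lambda=0$, it follows that $|\dot t|\le2\sigma t$.

Since $T\Lambda^t$ is symmetric at all points, its derivative $\dot T\Lambda^t+\dot t\,T\Lambda^t\log\Lambda$ is symmetric. For $j>i$ and $x=\lambda_j/\lambda_i$, these two facts read
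$$T_{ji}=x^tT_{ij},\qquad \dot T_{ji}=x^t\dot T_{ij}+\dot t\,T_{ij}\,x^t\log x .$$
Let $E$ be the strictly lower triangular matrix with $E_{ji}=\dot t\,T_{ij}\,x^t\log x$. Then $(\dot T-E)\Lambda^t$ is symmetric. Also, $t\,x^{t/2}|\log x|\le2/e<1$, so

$$\|E\|_F\le\|\Lambda^{-t/2}E\Lambda^{t/2}\|_F\le2\sigma\|T\|_F. \tag{17}$$

Split $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1=T^{-1}E$ and $\Gamma_2=T^{-1}(\dot T-E)$.

*Step 3: the term $\Gamma_1$.* By (9), the matrix $\hat T=\Lambda^{-t/2}T\Lambda^{t/2}$ is symmetric. It is similar to $T$, so $\|\hat T^{-1}\|$ equals the spectral radius of $T^{-1}$ and is at most $\|T^{-1}\|$. We have
$$\Lambda^{-t/2}\Gamma_1\Lambda^{t/2}=\hat T^{-1}\Lambda^{-t/2}E\Lambda^{t/2}.$$
Hence (17) and (13) give

$$\|\Gamma_1\|_F\le2\kappa\sigma,\qquad |\Gamma_1|_*\le4\lambda_1\kappa\sigma/t. \tag{18}$$

*Step 4: the term $\Gamma_2$.* Both $T\Lambda^t$ and $(\dot T-E)\Lambda^t$ are symmetric, so

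$$\Lambda^{-t}\Gamma_2\Lambda^t=(T\Lambda^t)^{-1}(\dot T-E)\Lambda^t=T^{-T}\Gamma_2^TT^T. \tag{19}$$

The middle expression is a positive definite matrix times a symmetric one. Thus $\Gamma_2$ has real eigenvalues and $\operatorname{tr}\Gamma_2^2\ge0$. As in Lemma 7 of Monteiro and Zanjácomo (2000), this implies $\sqrt2\,\|\Gamma_2\|_F\le\|\Gamma_2+\Gamma_2^T\|_F$.

By (16) and (18), the right side is at most $5\kappa\sigma$, so $\|\Gamma_2\|_F\le4\kappa\sigma$. The last expression in (19), together with (13), now gives
$$|\Gamma_2|_*\le4\lambda_1\kappa^2\sigma/t.$$

*Step 5: conclusion.* By (9), $t\ge64\kappa^2\lambda_1^2/\lambda_n^2$. Therefore
$$2|\Gamma|_*\le\frac{16\lambda_1\kappa^2\sigma}{t}\le\frac{\lambda_n^2\sigma}{4\lambda_1}.$$
Insert this into (16) and (15), and use $\|S\Lambda\|_F\le\lambda_1\sigma$:
$$2\,\Delta X\bullet\Delta Y\le\Big(\frac12+\frac1{16}-1\Big)\lambda_n^2\sigma^2 .$$
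This is negative unless $\sigma=0$. If $\sigma=0$, then $S=0$ and $|K|_*=0$, and (14) gives $\Delta X=\Delta Y=0$. □

**Lemma 2.** *The maps $\Phi_1$ and $\Phi_2$ extend continuously to $\mathcal P$, with the same boundary values.*

**Proof.** Let $(X_k,Y_k)\in\mathcal P^\circ$ converge to $(X,Y)\in\mathcal P$. For $\Phi_2$ we need only consider $(X,Y)\notin\mathcal P^\circ$. The matrices $\Lambda_k$ are bounded. It suffices to show that every accumulation point $\Lambda$ is determined by $(X,Y)$, in the same way for both maps.

The eigenvalues of $\Lambda^2$ are those of $XY$, so we may assume $\Lambda\ne0$. Put $B_k=G_k\Lambda_k^{1/2}$ and $C_k=G_k^{-T}\Lambda_k^{1/2}$. By (6), these matrices are bounded. Along a subsequence they converge to matrices $B,C$ with
$$BB^T=X,\qquad CC^T=Y,\qquad B^TC=C^TB=\Lambda .$$

Fix $\tau>0$ outside the spectrum of $\Lambda$. Let $\Pi_k$ and $\Pi$ be the orthogonal projectors onto $\mathcal E_\tau(\Lambda_k)$ and $\mathcal E_\tau(\Lambda)$, so that $\Pi_k\to\Pi$. We claim that

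$$(I-\Pi)(B+C)\Pi=0. \tag{20}$$

For $\Phi_1$ this follows from (8), because $B_k+C_k=T_k\Lambda_k^{1/2}$.

For $\Phi_2$, the matrix $\Lambda$ is singular and nonzero, so $t_k\to\infty$. By (9), $T_k=\Lambda_k^{t_k}T_k^T\Lambda_k^{-t_k}$. The spectral gap at $\tau$ then gives a constant $\theta<1$ such that, for large $k$,
$$\|(I-\Pi_k)(B_k+C_k)\Pi_k\|\le\theta^{t_k}\|T_k\|\,\|\Lambda_k^{1/2}\|\le\theta^{t_k}\sqrt{t_k}\,\|B_k+C_k\|.$$
The right side tends to zero, which proves (20).

Since $(B+C)^T(B+C)\succeq2\Lambda$, the matrix $B+C$ is injective on $\mathcal E_\tau(\Lambda)$. With (20), this gives $\mathcal E_\tau(\Lambda)=(B+C)\mathcal E_\tau(\Lambda)$.

If $\Lambda e=\lambda e$, then $u=Be$ and $w=Ce$ satisfy $Xw=\lambda u$ and $Yu=\lambda w$. Conversely, suppose that these two equations hold with $\lambda>0$. Put $e=B^Tw/\lambda$ and $e'=C^Tu/\lambda$. Then
$$u=Be,\qquad w=Ce',\qquad \Lambda e'=\lambda e,\qquad \Lambda e=\lambda e'.$$
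Thus $\Lambda(e-e')=-\lambda(e-e')$, and $\Lambda\succeq0$ forces $e=e'$. We conclude that
$$\mathcal E_\tau(\Lambda)=\operatorname{span}\{u+w:\ Xw=\lambda u,\ Yu=\lambda w\ \text{ for some }\lambda>\tau\}.$$
These subspaces and the eigenvalues determine $\Lambda$, and they depend only on $(X,Y)$. □

We turn to the rational map. After a scaling that depends on the weight, each of its level sets becomes a level set of $XY+YX$. We can therefore use the nonsingularity argument of Shida et al. (1998).

**Proposition 3.** *The map $\Phi_3$ is regular.*

**Proof.** The map is analytic on $\mathcal P^\circ$, because (5) is a nonsingular linear system there and $Z\succ0$. Let $\Phi_3'(X,Y)(\Delta X,\Delta Y)=0$, so that $\dot Z=0$.

Put $\tilde X=Z^{-1/2}XZ^{-1/2}$ and $\tilde Y=Z^{1/2}YZ^{1/2}$, and scale the directions in the same way. With $\mathcal L_P(M)=PM+MP$, equation (5) and its derivative become
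$$\tilde X\tilde Y+\tilde Y\tilde X=2Z^{-1},\qquad \mathcal L_{\tilde X}(\Delta\tilde Y)+\mathcal L_{\tilde Y}(\Delta\tilde X)=0 .$$
Let $\Xi=\mathcal L_{\tilde X}^{-1}(\Delta\tilde X)$. Then
$$\Delta X\bullet\Delta Y=-\mathcal L_{\tilde Y}(\Xi)\bullet\mathcal L_{\tilde X}(\Xi)=-2\operatorname{tr}(\tilde Y\Xi\tilde X\Xi)-2\operatorname{tr}(\Xi Z^{-1}\Xi).$$
This is negative unless $\Xi=0$. In that case $\Delta X=0$, and hence $\Delta Y=0$. □

**Lemma 3.** *The map $\Phi_3$ extends continuously to $\mathcal P$, and the extension has the same rank as $XY$.*

**Proof.** Let $(X_k,Y_k)\in\mathcal P^\circ$ converge to $(X,Y)$, and put $M=XY$. The matrices $\Phi_3(X_k,Y_k)$ have bounded trace. By (5), any accumulation point $\Psi\succeq0$ satisfies
$$\Psi M+M^T\Psi=2\Psi^2,\qquad\operatorname{tr}\Psi=\operatorname{tr}M .$$
The first equation shows that $\ker\Psi$ is invariant under $M$. In an orthonormal basis adapted to $\operatorname{range}\Psi\oplus\ker\Psi$, we therefore have
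$$\Psi=\begin{pmatrix}\Psi_1&0\\0&0\end{pmatrix},\qquad M=\begin{pmatrix}M_1&0\\ *&M_2\end{pmatrix},\qquad M_1\Psi_1^{-1}+\Psi_1^{-1}M_1^T=2I .$$
By Lyapunov's theorem, the eigenvalues of $M_1$ have positive real parts. Also $\operatorname{tr}M_1=\operatorname{tr}\Psi_1$, so $\operatorname{tr}M_2=0$. All eigenvalues of $M$ are nonnegative, so $M_2$ is nilpotent.

Hence $\ker\Psi$ is the generalized null space of $M$, and $\Psi_1^{-1}$ is the unique solution of the displayed Lyapunov equation. This determines $\Psi$ from $(X,Y)$ and proves continuity.

Finally, the number of nonzero eigenvalues of $M$ is $\operatorname{rank}(X^{1/2}YX^{1/2})=\operatorname{rank}(X^{1/2}Y^{1/2})$. This number is at least $\operatorname{rank}M$, because $M=X^{1/2}(X^{1/2}Y^{1/2})Y^{1/2}$, and it cannot exceed $\operatorname{rank}M$. Hence $\operatorname{rank}\Psi=\operatorname{rank}M$. □

This completes the proof of Theorem 1.

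## References

Ambrosetti, A., G. Prodi. 1993. *A Primer of Nonlinear Analysis.* Cambridge University Press.

Brinkhuis, J., Z.-Q. Luo, S. Zhang. 2005. Matrix convex functions with applications to weighted centers for semidefinite programming. Report EI 2005-38, Econometric Institute, Erasmus University Rotterdam.

Chua, C. B. 2006. A new notion of weighted centers for semidefinite programming. *SIAM J. Optim.* **16** 1092–1109.

Chua, C. B. 2011. Target-following framework for symmetric cone programming. Research report, Nanyang Technological University.

E.-Nagy, M., Yu. Nesterov, P. R. Rigó. 2026. Multiconic optimization for symmetric cones and hyperbolic coupling. arXiv:2605.12658.

Graña Drummond, L. M., Y. Peterzil. 2002. The central path in smooth convex semidefinite programs. *Optimization* **51** 207–233.

Jansen, B., C. Roos, T. Terlaky, J.-Ph. Vial. 1996. Primal-dual target-following algorithms for linear programming. *Ann. Oper. Res.* **62** 197–231.

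Kojima, M., N. Megiddo, T. Noma, A. Yoshise. 1991. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538, Springer.

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

Mohammad-Nezhad, A., P. Sampourmahani, T. Terlaky. 2026. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080.

Monteiro, R. D. C., J.-S. Pang. 1996. Properties of an interior-point mapping for mixed complementarity problems. *Math. Oper. Res.* **21** 629–654.

Monteiro, R. D. C., J.-S. Pang. 1998. On two interior-point mappings for nonlinear semidefinite complementarity problems. *Math. Oper. Res.* **23** 39–60.

Monteiro, R. D. C., P. R. Zanjácomo. 2000. General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems. *Math. Oper. Res.* **25** 381–399.

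Nesterov, Yu. E., M. J. Todd. 1997. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.* **22** 1–42.

Shida, M., S. Shindoh, M. Kojima. 1998. Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP. *SIAM J. Optim.* **8** 387–396.

Sturm, J. F., S. Zhang. 1996. On weighted centers for semidefinite programming. Report EI 9636/A, Econometric Institute, Erasmus University Rotterdam.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures.* Cambridge University Press.

Wilkie, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9** 1051–1094.
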